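# A Quadratic Capacity Threshold for the Posterior Mean Teacher in Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization (W2SG), a student trained on a weak teacher's labels becomes more accurate than the teacher. Xu, Yao, Wang and Liu explain this by the student's convergence to its *posterior mean teacher*, and prove convergence for a wide linear student and a Gaussian teacher in dimension $d$. We show that for teachers of limited precision, this explanation holds up to quadratic width and can fail completely beyond it. Round their teacher to a fine grid and give their student a smooth activation such as GELU. The student then converges to its posterior mean teacher at widths $d\ll p\ll d^2/\log d$. At all widths $p\ge Cd^2$, its distance from the posterior mean teacher is asymptotically the largest possible, although its predictions and its gain are unchanged. The main tool is an asymptotically exact formula for how much a rotation-equivariant student can know about its teacher. With $n\approx\gamma d$ labels and $b$ trained nats, the answer is $\frac d2\log\frac1{1-\gamma}+\frac b{d-n}$. We also compute the limiting distance for every teacher with i.i.d. finite-alphabet weights, and obtain the same threshold under cross-entropy.

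## 1. Introduction

Strong models can learn from weak supervisors and then surpass them (Burns et al., 2024). Misfit-based theories relate the improvement to the disagreement between the two models (Charikar et al., 2024; Mulgund & Pabbaraju, 2025). Xu et al. (2026) removed the convexity assumption from these theories. For squared loss, their inequality is

$$\mathrm{Err}_s\le \mathrm{Err}_t-\mathrm{Mis}+\epsilon_2,\qquad \epsilon_2=2\sqrt{\mathrm{Err}_s\cdot \mathrm{Res}}.\tag{★}$$

Here $\mathrm{Err}_s$ and $\mathrm{Err}_t$ are the risks of the student and the teacher, and $\mathrm{Mis}$ is their expected misfit. The quantity $\mathrm{Res}$ is the squared distance from the student to the conditional mean of the teacher given the student's weights.

One always has $0\le\mathrm{Res}\le\mathrm{Mis}$. At the lower end, the gain equals the misfit. At the upper end, (★) reduces to the triangle inequality $|\sqrt{\mathrm{Err}_s}-\sqrt{\mathrm{Mis}}|\le\sqrt{\mathrm{Err}_t}$.

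Xu et al. propose that a larger student moves toward the lower end. They prove this for a Gaussian teacher and linear random features, remark that the analysis extends to nonlinear networks, and conjecture an analogue for asymmetric Bregman divergences.

Their proof uses a special property of the Gaussian teacher: it remains uncertain even given the entire pseudo-labeled sample. A teacher with discrete weights is almost surely determined by that sample. Its posterior therefore depends on how much of the sample survives in the student's weights, and a larger student retains more.

In this work, we quantify this effect. Let the teacher have Gaussian weights of variance $B$, rounded to a grid whose step tends to zero. Let the student have a smooth activation and $O(\log d)$ bits per trained weight. When $n/d\to\gamma\in(0,1)$, we obtain the following limits.

| Student width | Misfit | True gain | $\mathrm{Res}$ |
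|---|---|---|---|
| $d\ll p\ll d^2/\log d$ | $B(1-\gamma)$ | $B(1-\gamma)$ | $0$ |
| $p\ge C_*d^2$ | $B(1-\gamma)$ | $B(1-\gamma)$ | $B(1-\gamma)$ |

**Takeaways.**

- **A tight information bound.** Up to $o(d)$ nats, an equivariant student with $o(d^2)$ trained bits knows no more about its teacher than a Gaussian channel can carry. The bound holds for every such architecture, loss and optimizer (Section 4).
- **A threshold at quadratic width.** A random-feature student of width $C_*d^2$ reveals every teacher of moderate description length. Enlarging the student thus moves $\mathrm{Res}$ from its minimum to its maximum (Section 5).
- **The same limit under cross-entropy.** For the rounded teacher, the conjectured convergence holds below the threshold and fails above it (Section 6).

## 2. Related Work

Several papers compute or bound the risks of linear and random-feature students in W2SG (Medvedev et al., 2025; Wu et al., 2026; Zeinalpour & Najafi, 2026; Oliveira & Paquette, 2026). Risk calculations cannot detect our transition, because the risks agree on both sides of it. To our knowledge, the Gaussian example of Xu et al. (2026) is the only earlier evaluation of $\mathrm{Res}$ for a trained student.

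It is known that wide networks reveal their training data (Haim et al., 2022; Tansley et al., 2026). Closest to us, Iurada et al. (2025) identify $p\approx nd$ as the scale for reconstruction from random features. Their theorems assume $p\gg nd\log^2d$ and access to the span of the training features. We estimate the teacher from one rounded weight vector and prove a converse. The idea of reading moments of the data from the parameters of a random network appears in Wang et al. (2023).

Quadratic memory lower bounds are known for streaming regression (Dagan et al., 2019; Sharan et al., 2019). Our student may use unlimited memory during training. Lower bounds for rotation-invariant learners (Ng, 2004; Ghosh et al., 2026) concern the learner's own predictor, whereas ours cover every decoder applied to its weights. Lemma A.1 is an entropy counterpart of the section inequalities of Busemann & Straus (1960) and Grinberg (1991), in the spirit of Carlen et al. (2004).

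## 3. Preliminaries

**Notations.** Logarithms are natural. We write $I$, $H$ and $\mathrm{KL}$ for mutual information, entropy and relative entropy. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $s_k$ denote the operator norm, the Frobenius norm and the $k$-th largest singular value. Constants $c,C>0$ may depend on fixed model parameters. Limits are taken as $d\to\infty$ with $n/d\to\gamma\in(0,1)$.

**W2SG Problem Setup.** As in Xu et al., the test input is $X\sim\mathcal N(0,\mathbf I_d/d)$ and the teacher is $f_W(x)=x^\top W$. The student $W'$ is trained on $\mathbf X\in\mathbb R^{d\times n}$, whose columns $x_i$ are independent copies of $X$, with labels $\mathbf y=\mathbf X^\top W$. The inputs are independent of $W$. Risks are expected squared errors against a fixed target $g$.

Put $m=d-n$ and $N=\mathrm{col}(\mathbf X)^\perp$. Let $V$ be the projection of $W$ onto $\mathrm{col}(\mathbf X)$. It is the minimum-norm linear interpolant of the sample. Define

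$$\mathrm{Mis}=\mathbb E\big(f_{W'}(X)-f_W(X)\big)^2,\qquad \mathrm{Res}=\mathbb E\big(f_{W'}(X)-\mathbb E[f_W(X)\mid W',X]\big)^2 .$$

Orthogonality of conditional expectation gives

$$\mathrm{Res}=\mathrm{Mis}-\mathrm{Var},\qquad \mathrm{Var}:=\tfrac1d\,\mathbb E\big\|W-\mathbb E[W\mid W']\big\|^2.\tag{1}$$

**Teacher Distributions.** Fix $B>0$. A teacher is *regular* if $\|W\|^2/d\to B$ in $L^1$ and $\mathbb P(B/2\le\|W\|^2/d\le 2B)=1-o(d^{-2})$. We use two regular families, each with an associated constant $v_*$.

- A *rounded Gaussian* teacher is the point of $\Delta\mathbb Z^d$ nearest to $G\sim\mathcal N(0,B\mathbf I_d)$, where $1/d\le\Delta\to0$. We set $v_*=B(1-\gamma)$.
- A *finite-alphabet* teacher has i.i.d. weights from a fixed, non-degenerate, finitely supported law $\pi$ with second moment $B$. With an independent $Z\sim\mathcal N(0,1)$, we set
$$v_*=\mathbb E\big(W_1-\mathbb E[W_1\mid Y]\big)^2,\qquad Y=\gamma W_1+\sqrt{\gamma(1-\gamma)B}\,Z.\tag{2}$$

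In the second case, $0<v_*<B(1-\gamma)$. The upper bound holds because $\mathbb E(W_1-Y)^2=B(1-\gamma)$, and $Y$ is unbounded while $\mathbb E[W_1\mid Y]$ is bounded.

**Previous Result.**

**Theorem 3.1** (Xu et al., 2026, Section 5). *Let $W$ be Gaussian with covariance $B\mathbf I_d$ and a mean of bounded norm. Let $f_{W'}(x)=(W_1'x)^\top W_2'$, where $W_1'\in\mathbb R^{p\times d}$ has frozen i.i.d. $\mathcal N(0,1/d)$ entries and $W_2'$ is fitted by ridge regression with a fixed penalty $\eta>0$. If $p/d\to\infty$, then $\mathrm{Mis}\to B(1-\gamma)$ and $\mathrm{Res}\to0$.*

## 4. The Posterior Teacher through the Lens of Student Capacity

We begin with results that do not depend on how the student is trained.

**Definition 4.1.** An *equivariant student of capacity $b$* is a pair $W'=(U,M)$ with the following properties.

1. The initialization $U$ is independent of $(W,\mathbf X)$. The orthogonal group acts on it and preserves its law.
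2. The trained part $M$ is a possibly randomized function of $(U,\mathbf X,\mathbf y)$ that takes at most $e^b$ values.
3. For every orthogonal $O$, the inputs $(O\cdot U,O\mathbf X,\mathbf y)$ and $(U,\mathbf X,\mathbf y)$ produce the same law of $M$.

This covers any finite-precision model trained on top of a frozen Gaussian first layer, with any depth, activation, loss and optimizer. Some restriction such as equivariance is necessary for our bounds, since an unrestricted student could solve for a $\pm1$ teacher and store it in $d$ bits.

**Theorem 4.1.** *Let $1\le n\le d-3$. For every teacher distribution and every equivariant student of capacity $b$,*

$$I(W;W')\le\frac{d-1}2\log\frac{d-2}{m-2}+\frac bm+\log d+2+I(\|W\|;\|V\|).\tag{3}$$

The last term is $O(\log d)$ for Gaussian, rounded Gaussian and finite-alphabet teachers. To leading order, the first term is the Shannon capacity of $d$ uses of the channel (2). The second term says that each further nat about the teacher costs $d-n$ trained nats. Both terms have the best possible constants.

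**Proposition 1.** *Let $W\sim\mathcal N(0,B\mathbf I_d)$ and $d\log d\ll b=O(d^2)$. The supremum of $I(W;W')$ over equivariant students of capacity $b$ equals*
$$\frac d2\log\frac1{1-\gamma}+\frac b{d-n}+o(d).$$

The next result converts the information bound into an exact bound on the conditional variance in (1).

**Theorem 4.2.** *Consider a rounded Gaussian or finite-alphabet teacher. Every equivariant student of capacity $o(d^2)$ satisfies*
$$\liminf\mathrm{Var}\ge v_*.$$
*If some function $\theta$ of $W'$ also satisfies $\mathbb E\|\theta-V\|^2=o(d)$, then $\mathrm{Var}\to v_*$.*

**Remark 4.1.** For the rounded Gaussian teacher, every such student with $\mathrm{Mis}\to B(1-\gamma)$ therefore converges to its posterior mean teacher. Conditioning on the training sample, as in the proof of Theorem 3.1, would give only $\mathrm{Var}\ge0$ here.

## 5. Symmetric Bregman: A Threshold at Quadratic Width

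We now show that an ordinary student escapes Theorem 4.2 once its width is quadratic.

**Example 1 (Nonlinear Ridge Regression).** Let $\sigma$ have three bounded continuous derivatives, with $\sigma(0)=0$ and $\sigma'(0)=1$. Choose a scale $\lambda=\lambda_d$ with $d^{-1/2}\le\lambda\to0$. For i.i.d. $\xi_1,\dots,\xi_p\sim\mathcal N(0,\mathbf I_d)$, define

$$\varphi_j(x)=\frac{\sigma(\lambda\,\xi_j^\top x)}{\lambda\sqrt p},\qquad \Phi=[\varphi(x_1),\dots,\varphi(x_n)].$$

The head $a$ minimizes $\|\Phi^\top a-\mathbf y\|^2+\eta\frac dp\|a\|^2$ for a fixed $\eta\ge0$. When $\eta=0$, we take the minimum-norm minimizer.

The head is stored in finite precision. It is first projected onto the ball of radius $L\sqrt d$, where the constant $L$ is large enough that this has no effect with high probability. Each coordinate is then rounded, independently and without bias, to one of the two neighboring multiples of $\lambda^2\sqrt{d/p}$. Writing $\bar a$ for the result, the student is
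$$W'=(\xi_1,\dots,\xi_p,\bar a),\qquad f_{W'}(x)=\varphi(x)^\top\bar a.$$

For $\lambda=d^{-1/2}$, this is the student of Theorem 3.1 with $\sigma$ applied to its hidden layer and its head rounded. The rows of $W_1'$ are $\xi_j^\top/\sqrt d$, and $W_2'=\sqrt{d/p}\,\bar a$.

A ball of radius $\rho\sqrt p$ with $\rho\ge1$ contains at most $(C\rho)^p$ points of $\mathbb Z^p$. Hence the student is equivariant with capacity

$$b\le p\log(C/\lambda^2).\tag{4}$$

Its predictions have the same limit at all large widths.

**Theorem 5.1.** *If the teacher is regular and $p/d\to\infty$, then*
$$\mathbb E\big(f_{W'}(X)-X^\top V\big)^2\to0\qquad\text{and}\qquad\mathrm{Mis}\to B(1-\gamma).$$
*Moreover, $\theta=p^{-1/2}\sum_j\bar a_j\xi_j$ satisfies $\mathbb E\|\theta-V\|^2=o(d)$.*

Its posterior teacher, however, undergoes a transition.

**Theorem 5.2.** *There is an absolute constant $C_*$ such that the following hold in Example 1.*

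*(a) Suppose $p/d\to\infty$ and $p\log(1/\lambda)=o(d^2)$. For a rounded Gaussian or finite-alphabet teacher,*
$$\mathrm{Var}\to v_*,\qquad\mathrm{Res}\to B(1-\gamma)-v_*.$$

*(b) Suppose $\sigma''(0)\ne0$ and $p\ge C_*d^2$. Let the teacher be regular. Assume that, with probability tending to one, it lies within distance $\lambda\sqrt d$ of a deterministic set $\mathcal C$ of at most $\lambda^{-n/2}$ points. Then*
$$\mathrm{Var}\to0,\qquad\mathrm{Res}\to B(1-\gamma).$$

Part (b) applies to GELU, SiLU and softplus after normalization. It covers three kinds of teachers:

- all finite-alphabet teachers, for which $|\mathcal C|\le C^d$;
- rounded Gaussian teachers with $\Delta\ge\lambda^{\gamma/3}$, for which $|\mathcal C|\le(C/\Delta)^d$;
- regular teachers with at most $n/3$ nonzero real weights, for which $|\mathcal C|\le2^d(C/\lambda)^{n/3}$.

The mechanism is as follows. Viewed as a function of $\xi_j$, the weight $\bar a_j$ has a quadratic component whose matrix has range $\mathrm{col}(\mathbf X)$. With $C_*d^2$ weights, this matrix can be estimated by regression. It then supplies many accurate linear equations for $W$.

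**Corollary 5.1.** *Let $\sigma''(0)\ne0$ and let the teacher be rounded Gaussian with $\Delta\ge\lambda^{\gamma/3}$. Suppose $\mathbb E\,g(X)^2\to B_g<\infty$. In both width regimes of Theorem 5.2, $\mathrm{Err}_t-\mathrm{Err}_s\to B(1-\gamma)$. However,*

$$\epsilon_2\to0\ \text{ in (a)},\qquad \epsilon_2\to2\sqrt{(B_g+\gamma B)(1-\gamma)B}\ \text{ in (b)}.$$

*Thus (★) certifies the entire gain in (a). For $\gamma>1/5$, it certifies no gain in (b), whatever the target.*

**Remark 5.1 (Constant precision).** The logarithm in (a) only counts bits per weight. Fix a finite-alphabet teacher, an activation with $\sigma''(0)\neq0$, and $\varepsilon>0$. For every sufficiently small *constant* $\lambda$ and all large $d$,
$$|\mathrm{Var}-v_*|\le\varepsilon\ \text{ when }d/\lambda\le p\le\lambda d^2,\qquad \mathrm{Var}\le\varepsilon\ \text{ when }p\ge C_*d^2 .$$
Otherwise, counterexamples with $\lambda_k\to0$ and $d_k\ge\lambda_k^{-2}$ would contradict Theorem 5.2. With a constant number of bits per weight, the transition therefore occurs at width $\Theta(d^2)$.

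**Remark 5.2 (The unrounded teacher).** For $W\sim\mathcal N(0,B\mathbf I_d)$, conditioning on the sample gives $\mathrm{Var}\ge Bm/d$. Theorem 5.1 then yields $\mathrm{Res}\to0$ at all widths $p\gg d$, as Xu et al. anticipated. Corollary 5.1 shows that beyond quadratic width, a vanishing perturbation of each teacher weight destroys this conclusion.

## 6. Asymmetric Bregman: Cross-Entropy

Consider binary classification with $\phi(q)=q\log q+(1-q)\log(1-q)$. The dual coordinate $q^*=\phi'(q)$ is the logit. The corresponding inequality of Xu et al. (their Theorem 4.1) has residual

$$\epsilon_1=\sqrt{\mathbb E\big(g(X)-f_{W'}(X)\big)^2}\;\sqrt{\mathbb E\big(f^*_{W'}(X)-\mathbb E[f_W^*(X)\mid W',X]\big)^2}.$$

Let the teacher output $\mathrm{sig}(x^\top W)$ and the student output $\mathrm{sig}(\varphi(x)^\top\bar a)$, where $\mathrm{sig}$ is the logistic function. Use the head of Example 1 with $\eta=0$. With probability at least $1-e^{-cd}$, the matrix $\Phi$ has full column rank. In that case $a$ is exactly the minimum-norm minimizer of the cross-entropy on the teacher's soft labels, and also of the reverse KL loss.

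**Corollary 6.1.** *Take the activation and teacher weights of Corollary 5.1, and any target with values in $[0,1]$. In regime (a) of Theorem 5.2, $\epsilon_1\to0$. In regime (b),*
$$\liminf\epsilon_1^2\ge B(1-\gamma)\;\mathbb E\Big(\mathrm{sig}\big(\sqrt{\gamma B}\,Z\big)-\tfrac12\Big)^2>0.$$

Any general form of the conjecture for asymmetric divergences must therefore restrict the teacher or bound the student's size.

## 7. Conclusion and Limitations

For the rounded Gaussian teacher, convergence to the posterior mean teacher occurs in a window of widths, which ends when the student's weights identify the teacher. No equivariant student can identify it with $o(d^2)$ trained bits, and a ridge student does so with $O(d^2)$ weights. W2SG itself persists beyond the window, but (★) no longer accounts for it.

Our results concern linear teachers and isotropic Gaussian inputs with $n<d$. Theorem 5.2(b) requires small preactivations and $\sigma''(0)\neq0$, and its decoder ends with an exhaustive search. In the scaling of Xu et al., widths between $d^2/\log d$ and $C_*d^2$ remain open. We do not treat pretrained features that break rotation symmetry.

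## References

- Burns, C., et al. (2024). Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. *ICML*.
- Busemann, H., & Straus, E. G. (1960). Area and normality. *Pacific J. Math.* 10.
- Carlen, E., Lieb, E., & Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14.
- Charikar, M., Pabbaraju, C., & Shiragur, K. (2024). Quantifying the gain in weak-to-strong generalization. arXiv:2405.15116.
- Dagan, Y., Kur, G., & Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.
- Dasgupta, S., & Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22.
- Ghosh, A., Yu, B., Warmuth, M., & Bartlett, P. (2026). Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
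- Grinberg, E. (1991). Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies. *Math. Ann.* 291.
- Haim, N., Vardi, G., Yehudai, G., Shamir, O., & Irani, M. (2022). Reconstructing training data from trained neural networks. *NeurIPS*.
- Iurada, L., Bombari, S., Tommasi, T., & Mondelli, M. (2025). A law of data reconstruction for random features (and beyond). arXiv:2509.22214.
- Koltchinskii, V., & Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- Medvedev, M., et al. (2025). Weak-to-strong generalization even in random feature networks, provably. *ICML*.
- Mulgund, A., & Pabbaraju, C. (2025). Relating misfit to gain in weak-to-strong generalization beyond the squared loss. arXiv:2501.19105.
- Ng, A. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
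- Oliveira, D., & Paquette, E. (2026). Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- Sharan, V., Sidford, A., & Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Tansley, E., Makhlouf, R., Massart, E., & Cartis, C. (2026). Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Z., Lee, J., & Lei, Q. (2023). Reconstructing training data from model gradient, provably. *AISTATS*.
- Wu, D., Chen, L., Misiakiewicz, T., & Mondelli, M. (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- Xu, G., Yao, W., Wang, Z., & Liu, Y. (2026). Weak-to-strong generalization via Bregman bias–variance decomposition. *ICML*. arXiv:2505.24313.
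- Zeinalpour, M., & Najafi, A. (2026). An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835.

# Appendix

## A. Omitted Proofs in Section 4

Let $\mathsf u$ be the uniform law on $S^{d-1}$, let $\mathsf h$ be the uniform law on $m$-dimensional subspaces of $\mathbb R^d$, and let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$.

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $N\sim\nu$ be a random $m$-dimensional subspace. Given $N$, let $D$ be a uniform unit vector in $N$. Then $\mathrm{KL}(P_D\|\mathsf u)\le\mathrm{KL}(\nu\|\mathsf h)/m$.*

*Proof.* Assume that the right side is finite. Under $\mathsf u^{\otimes m}$, the span of $D_1,\dots,D_m$ has law $\mathsf h$. By rotation invariance, given the span, each $D_j$ is a uniform unit vector in it.

Reweight this joint law by $\frac{d\nu}{d\mathsf h}(\mathrm{span}(D_1,\dots,D_m))$. The conditional law given the span is unchanged, so each marginal is now $P_D$. The new joint law has divergence $\mathrm{KL}(\nu\|\mathsf h)$ from $\mathsf u^{\otimes m}$. Divergence from a product measure is at least the sum of the marginal divergences. ∎

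**Step 1: symmetrization.** Let $P_w$ be the law of $W'$ given $W=w$. By equivariance, $P_{Ow}$ is the image of $P_w$ under $(U,M)\mapsto(O\cdot U,M)$. Let $\bar P$ be the law of the student when the teacher is $OW$, with $O$ an independent Haar orthogonal matrix. This law is invariant, so $\mathrm{KL}(P_w\|\bar P)$ depends only on $\|w\|$. Consequently,

$$J:=\mathbb E\,\mathrm{KL}(P_W\|\bar P)=I(W;W')+\mathrm{KL}(P_{W'}\|\bar P)\tag{5}$$

equals the mutual information between $OW$ and its student. In (5), $P_W$ means $P_w$ evaluated at $w=W$, and $P_{W'}$ is the marginal law of the student. We prove the stronger statement that $J$ is bounded by the right side of (3).

For every $w\ne0$, the ratio $\|V\|^2/\|w\|^2$ has law $\mathrm{Beta}(n/2,m/2)$. Rotating the teacher therefore leaves $I(\|W\|;\|V\|)$ unchanged, and we may assume that $W$ is rotation invariant. Then $\|W\|\to\|V\|\to(\mathbf X,V)\to W'$ is a Markov chain, so
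$$J\le I(\|W\|;\|V\|)+I\big(W;W'\,\big|\,\|W\|\big).$$
After conditioning on the norm and rescaling, it remains to treat $W\sim\mathsf u$.

**Step 2: generating the teacher from a ray.** Put $\varrho=\sqrt{1-\|V\|^2}$. The Beta law gives
$$\mathbb E\varrho^{-2}=\frac{d-2}{m-2}.$$
Given $(\mathbf X,V)$, the teacher is independent of $W'$ and uniform on the sphere of radius $\varrho$ about $V$ in $V+N$. We may generate it as follows, using fresh randomness.

1. Draw $T$ uniformly from the ball of radius $\varrho/d$ about $V$ in $V+N$.
2. Independently draw a uniform unit vector $D\in N$.
3. Let $W$ be the point where the ray from $T$ in direction $D$ meets $S^{d-1}$.

The construction commutes with rotations of $N$, so $W$ has the correct conditional law.

**Step 3: the starting point says little about $N$.** Given $N$, the density of $V$ on the unit ball of $N^\perp$ is $\frac{m\omega_m}{d\omega_d}\varrho^{m-2}$. Divide this by the volume $\omega_m(\varrho/d)^m$ of the ball in Step 2. On its support, the conditional density of $T$ relative to the uniform law on the unit ball of $\mathbb R^d$ is then $d^m\,m/(d\varrho^2)$. By Jensen's inequality and $m\ge3$,

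$$I(N;T)\le m\log d+\log\frac{m(d-2)}{d(m-2)}\le m\log d+\log3.$$

The initialization is independent of $(N,T)$, and $H(M)\le b$. Hence $I(N;T,W')\le I(N;T)+b$.

Given $(N,T,W')$, the vector $D$ is uniform on the unit sphere of $N$. Also $N\sim\mathsf h$. Applying Lemma A.1 conditionally on $(T,W')$ gives

$$\mathbb E\,\mathrm{KL}(P_{D\mid T,W'}\|\mathsf u)\le\frac{I(N;T,W')}m\le\frac bm+\log d+1.\tag{6}$$

**Step 4: changing variables.** Fix $T=t$, so that $\|t\|<1$. The map $D\mapsto W$ is a diffeomorphism of $S^{d-1}$. By the solid-angle formula, it sends $\mathsf u$ to the law with $\mathsf u$-density
$$K(t,w)=\frac{\langle w-t,w\rangle}{\|w-t\|^d}\le\|w-t\|^{1-d}.$$
Therefore
$$I(W;W')\le\mathbb E\,\mathrm{KL}(P_{W\mid T,W'}\|\mathsf u)=\mathbb E\,\mathrm{KL}(P_{D\mid T,W'}\|\mathsf u)+\mathbb E\log K(T,W).$$
Since $\|W-T\|\ge(1-1/d)\varrho$, the last term is at most $1+\frac{d-1}2\log\mathbb E\varrho^{-2}$. Adding (6) proves the theorem. ∎

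**The norm term.** For a rounded Gaussian teacher, $\|W\|^2/\Delta^2$ is a nonnegative integer with mean $O(d^3)$. For a finite-alphabet teacher, $\|W\|$ takes polynomially many values. In both cases, $I(\|W\|;\|V\|)\le H(\|W\|)=O(\log d)$. For $W\sim\mathcal N(0,B\mathbf I_d)$, the term is the difference between the differential entropies of $\chi^2_d$ and $\chi^2_m$, which is $O(1)$. For all these teachers,

$$b=o(d^2)\quad\Longrightarrow\quad J\le\frac d2\log\frac1{1-\gamma}+o(d).\tag{7}$$

### A.2 Proof of Proposition 1

The upper bound is Theorem 4.1. For the lower bound, rescale to $B=1$. Let the initialization be a Haar orthonormal frame, and perform all computations in its coordinates. This makes the student equivariant.

Since $n+(m+1)>d$, some unit vector $v\in\mathrm{col}(\mathbf X)$ is supported on the first $m+1$ coordinates. It satisfies $\langle v,W\rangle=\langle v,V\rangle$. The student stores approximations with
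$$\|\hat v-v\|\le\varepsilon,\qquad|\hat s-\langle v,V\rangle|\le\varepsilon,\qquad\|\hat V-V\|\le1,$$
except that it sets $\hat s=0$ and $\hat V=0$ when $\|V\|>d$. This needs capacity at most $(m+2)\log(1/\varepsilon)+Cd\log d$. Choose $\varepsilon$ to make this expression equal to $b$. Then $\varepsilon\to0$ and $\log(1/\varepsilon)=b/m+O(\log d)$.

The exceptional event contributes at most $e^{-cd^2}\le\varepsilon^2$ to second moments. Thus
$$\mathbb E(\langle\hat v,W\rangle-\hat s)^2\le Cd\varepsilon^2,\qquad\mathbb E\|W-\hat V\|^2\le m+o(d).$$
Given $W'$, split $W$ into its components along $\hat v$ and in $\hat v^\perp$. Apply the Gaussian maximum-entropy bound to each. The conditional differential entropy of $W$ is at most
$$\log\varepsilon+O(\log d)+\tfrac{d-1}2\log\big(2\pi e(1-\gamma+o(1))\big).$$
Subtracting this from $\frac d2\log(2\pi e)$ gives the claim. ∎

### A.3 Proof of Theorem 4.2

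**Rounded Gaussian teachers.** Put $\hat W=\mathbb E[W\mid W']$. We have $I(G;W')=I(W;W')\le J$. The Gaussian maximum-entropy bound and (7) give
$$\tfrac1d\mathbb E\|G-\hat W\|^2\ge Be^{-2J/d}\ge B(1-\gamma)-o(1).$$
Since $\|G-W\|\le\Delta\sqrt d$, the lower bound follows. If $\theta$ exists, using it to estimate $W$ gives the matching upper bound.

**Finite-alphabet teachers.** Let $\pi_t$ be the law of $W_1$ given $Y=t$ in (2), and let $\psi(t)$ be its mean. The derivative of $\psi$ is the variance of $\pi_t$ divided by $B(1-\gamma)$, so $\psi$ is Lipschitz. We apply it to vectors coordinatewise.

Given $W$, we can write
$$V=\beta W+\sqrt{\beta(1-\beta)}\,\|W\|\,\zeta,$$
where $\beta\sim\mathrm{Beta}(n/2,m/2)$ and $\zeta$ is an independent uniform unit vector in $W^\perp$. Realize $\zeta$ as the normalized projection of a standard Gaussian vector $\mathbf Z$ that is independent of $W$. Then
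$$\mathbb E\big\|V-\gamma W-\sqrt{\gamma(1-\gamma)B}\,\mathbf Z\big\|^2=o(d).$$
Consequently, every random vector $\Theta$ with $\mathbb E\|\Theta-V\|^2=o(d)$ satisfies

$$\tfrac1d\mathbb E\|W-\psi(\Theta)\|^2\to v_*,\qquad\tfrac1d\mathbb E\langle\Theta,W\rangle\to\gamma B.\tag{8}$$

Taking $\Theta=\theta$ proves the upper bound.

For the lower bound, we enlarge the student, which can only decrease $\mathrm{Var}$. Append a Haar frame to its initialization. Append to its trained part the coordinates of $V/\|V\|$ in that frame, rounded to multiples of $1/d$. If $V=0$, use the first frame vector instead. The enlarged student is equivariant and still has capacity $o(d^2)$.

Let $\Theta$ be the stored vector rescaled to length $\sqrt{\gamma Bd}$. It satisfies (8). Under the invariant law $\bar P$, it is uniform on its sphere. Define
$$\ell(t,w)=\frac{\langle t,w\rangle-\gamma\|w\|^2/2}{B(1-\gamma)},\qquad\mathcal Z(t)=\int e^{\ell(t,w)}\,\pi^{\otimes d}(dw).$$
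The product law $\bigotimes_i\pi_{t_i}$ has density $e^{\ell(t,\cdot)}/\mathcal Z(t)$ with respect to $\pi^{\otimes d}$. By the Donsker–Varadhan inequality and (5),

$$\begin{aligned}\mathbb E\,\mathrm{KL}\Big(P_{W\mid W'}\,\Big\|\,\bigotimes_i\pi_{\Theta_i}\Big)&=I(W;W')-\mathbb E\,\ell(\Theta,W)+\mathbb E\log\mathcal Z(\Theta)\\&\le J-\mathbb E\,\ell(\Theta,W)+\log\mathbb E_{\bar P}\mathcal Z(\Theta).\end{aligned}\tag{9}$$

Equation (8) gives $\mathbb E\,\ell(\Theta,W)=\frac{\gamma d}{2(1-\gamma)}+o(d)$.

To bound the last term of (9), write $w=re$ with $e$ a unit vector, and let $q=\langle\Theta,e\rangle/\|\Theta\|$. Maximizing over $r$ gives $\ell(\Theta,w)\le\frac{dq^2}{2(1-\gamma)}$. Under $\bar P$, the density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. The function $x/(1-\gamma)+\log(1-x)$ is maximized at $x=\gamma$. Therefore
$$\log\mathbb E_{\bar P}\mathcal Z(\Theta)\le\frac d2\Big(\frac\gamma{1-\gamma}+\log(1-\gamma)\Big)+O(\log d).$$

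Together with (7), the terms of order $d$ in (9) cancel, and the divergence is $o(d)$. Superadditivity over coordinates, Pinsker's inequality and the bounded support of $\pi$ now give
$$\mathbb E\big\|\mathbb E[W\mid W']-\psi(\Theta)\big\|^2=o(d).$$
By (8), the conditional variance for the enlarged student tends to $v_*$. ∎

## B. Omitted Proofs in Section 5

We use the small-ball method of Koltchinskii & Mendelson (2015) in the following form.

**Lemma B.1.** *Let $\mathcal H$ be a linear space of functions of $\xi$, of dimension at most $k$, on which $\mathbb Eh^4\le K(\mathbb Eh^2)^2<\infty$. If $p\ge C_Kk$, then with probability at least $1-e^{-c_Kp}$,*
$$\tfrac1p\textstyle\sum_jh(\xi_j)^2\ge\mathbb Eh^2/(16K)\qquad\text{for all }h\in\mathcal H.$$

*Proof.* The Paley–Zygmund inequality gives $\mathbb P(h^2\ge\mathbb Eh^2/2)\ge1/(4K)$. The sets $\{|h|\ge t\}$ have VC dimension $O(k)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{k/p})$ (Vershynin, 2018, Section 8.3). By the bounded differences inequality, the deviation is at most $1/(8K)$ with the stated probability. ∎

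### B.1 Proof of Theorem 5.1

Let $U$ have rows $\xi_j^\top/\sqrt p$, so that $\theta=U^\top\bar a$. Put $\kappa=\sigma''(0)/2$ and $\delta=\lambda+\sqrt{d/p}$.

**Step 1: a good event.** We claim that the event
$$\mathcal G=\Big\{s_n(\mathbf X)\ge c,\ \ \|\mathbf X\|\le2,\ \ \|U^\top U-\mathbf I\|\le C\sqrt{d/p},\ \ s_n(\Phi)\ge c\Big\}$$
has probability at least $1-e^{-cd}$. The first three conditions are standard bounds for Gaussian matrices.

For the fourth, fix $\mathbf X$ satisfying the first two and set $h_v(\xi)=\lambda^{-1}\sum_iv_i\sigma(\lambda\xi^\top x_i)$. Since $\mathbb E\sigma'(\lambda\xi^\top x_i)=1+O(\lambda)$, Gaussian integration by parts gives
$$\mathbb Eh_v^2\ge\|\mathbb E[\xi h_v]\|^2=\big\|\mathbf X\,\mathrm{diag}\big(\mathbb E\sigma'(\lambda\xi^\top x_i)\big)v\big\|^2\ge c\|v\|^2.$$
The function $h_v$ is $C\|v\|$-Lipschitz. Gaussian concentration therefore gives
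$$\mathbb Eh_v^4\le8(\mathbb Eh_v)^4+C\|v\|^4\le C(\mathbb Eh_v^2)^2.$$
As $\|\Phi v\|^2=\frac1p\sum_jh_v(\xi_j)^2$, Lemma B.1 proves the claim.

**Step 2: reduction to a uniform teacher.** All errors below are unchanged when $W$, the inputs and the $\xi_j$ are rotated together. Their laws given $W$ depend only on $\|W\|$. Until Step 5, we may therefore take $W$ uniform on a sphere of radius $r$, with $Bd/2\le r^2\le2Bd$. For any matrix $F$ independent of $W$,

$$\mathbb E\big[\|FW\|^2\mid F\big]\le2B\|F\|_F^2.\tag{10}$$

Write $A\lesssim\varepsilon$ when $\mathbb E[\mathbf 1_{\mathcal G}A^2]\le C\varepsilon^2$ uniformly in $r$. Define remainders by
$$\varphi(x)=Ux+\tilde\varphi(x),\qquad\Phi=U\mathbf X+R,\qquad R_{ji}=\tfrac{\kappa\lambda}{\sqrt p}(\xi_j^\top x_i)^2+R'_{ji}.$$
Taylor's theorem gives

$$\|\tilde\varphi(X)\|\lesssim\lambda,\qquad\|R\|_F\lesssim\lambda\sqrt d,\qquad\|R'\|_F\lesssim\lambda^2\sqrt d.\tag{11}$$

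**Step 3: the linear part.** On $\mathcal G$, we have $a=\Phi\alpha$, where
$$\alpha=SW,\qquad S=\big(\Phi^\top\Phi+\eta\tfrac dp\mathbf I\big)^{-1}\mathbf X^\top.$$
Both $\|S\|$ and $\|\Phi S\|$ are bounded by a constant. In particular, $\|a\|\le C\sqrt d$, and we take $L$ at least this constant. By (10) and (11),

$$\|R\alpha\|+\|R^\top a\|\lesssim\lambda\sqrt d,\qquad\|R'\alpha\|\lesssim\lambda^2\sqrt d.\tag{12}$$

It follows that
$$\|U^\top a-\mathbf X\alpha\|=\|(U^\top U-\mathbf I)\mathbf X\alpha+U^\top R\alpha\|\lesssim\delta\sqrt d.$$
Let $\alpha^0=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top W$, so that $V=\mathbf X\alpha^0$. The equation defining $\alpha$ rearranges to
$$\mathbf X^\top\mathbf X(\alpha^0-\alpha)=\mathbf X^\top(U^\top a-\mathbf X\alpha)+R^\top a+\eta\tfrac dp\alpha.$$
Rounding gives $\|\bar a-a\|\le\lambda^2\sqrt d$. We conclude that

$$\|\alpha-\alpha^0\|\lesssim\delta\sqrt d,\qquad\|\theta-V\|\lesssim\delta\sqrt d.\tag{13}$$

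**Step 4: the nonlinear part.** We have
$$f_{W'}(X)-X^\top\theta=\tilde\varphi(X)^\top\Phi SW+\tilde\varphi(X)^\top(\bar a-a).$$
The first term is $\lesssim\lambda$ by (10) and (11). The rounding errors are conditionally independent and centered, so the second term is $\lesssim\lambda^3\sqrt{d/p}$. With (13), this gives $|f_{W'}(X)-X^\top V|\lesssim\delta$.

**Step 5: the exceptional event.** Return to the original teacher. The probability that $\mathcal G$ fails or that $\|W\|^2/d\notin[B/2,2B]$ is $o(d^{-2})$. We always have
$$f_{W'}(X)^2\le Cd\|UX\|^2,\qquad\|\theta\|^2\le Cd\|U\|^2,$$
and both $\mathbb E\|UX\|^4$ and $\mathbb E\|U\|^4$ are bounded. By Cauchy–Schwarz, the two left sides contribute $o(1)$ on the exceptional event. So does $\|V\|^2/d\le\|W\|^2/d$, by regularity.

Finally, $\mathbb E\|W-V\|^2/d=(m/d)\,\mathbb E\|W\|^2/d\to B(1-\gamma)$, which gives the limit of $\mathrm{Mis}$. ∎

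### B.2 Proof of Theorem 5.2

Part (a) follows from (1), (4) and Theorems 4.2 and 5.1. For part (b), it suffices to construct a function $\hat W$ of $W'$ with $\mathbb E\|\hat W-W\|^2=o(d)$.

We take $C_*\ge1$, so that $\delta\le2\lambda$. Set
$$\tau=1/\log(1/\lambda),\qquad t=\lambda\sqrt d/\tau^2,\qquad k=\lceil3n/4\rceil.$$
In Steps 1–3, $W$ is uniform on a sphere as in Appendix B.1, and all estimates are uniform in its radius.

**Step 1: quadratic regression on the weights.** Expanding $a=\Phi\alpha$ gives, on $\mathcal G$,
$$\frac{\sqrt p}\lambda\,\bar a_j=\lambda^{-1}\xi_j^\top\mathbf X\alpha+\xi_j^\top Q\,\xi_j+e_j,\qquad Q=\kappa\,\mathbf X\,\mathrm{diag}(\alpha)\mathbf X^\top.$$
Here $e=\frac{\sqrt p}\lambda(R'\alpha+\bar a-a)$, so (12) gives $\|e\|/\sqrt p\lesssim\lambda\sqrt d$.

Regress $\sqrt p\,\bar a_j/\lambda$ by least squares on the polynomials $h(\xi_j)=v^\top\xi_j+\xi_j^\top A\xi_j$ with $A$ symmetric. Let $\hat Q$ be the fitted matrix, or zero if the fit is not unique.

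These polynomials form a space of dimension at most $2d^2$. They satisfy $\mathbb Eh^2\ge2\|A\|_F^2$ and, by Gaussian hypercontractivity, $\mathbb Eh^4\le81(\mathbb Eh^2)^2$. Lemma B.1 therefore applies once $p\ge C_*d^2$, for an absolute $C_*$. The error in the fitted values is an orthogonal projection of $e$, so
$$\|\hat Q-Q\|_F=O_{\mathbb P}(\lambda\sqrt d).$$
Put $Q^0=\kappa\,\mathbf X\,\mathrm{diag}(\alpha^0)\mathbf X^\top$. By (13),

$$\|\hat Q-Q^0\|_F=O_{\mathbb P}(\lambda\sqrt d).\tag{14}$$

**Step 2: a subspace of large dimension.** Let $\Pi$ be the spectral projector of $\hat Q$ for the eigenvalues of absolute value at least $\tau$.

On $\mathcal G$, each row of $(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$ has norm at least $1/2$. Given $(U,\mathbf X)$, each $\alpha^0_i$ therefore has a density bounded by a constant. The expected number of indices with $|\kappa|\,s_n(\mathbf X)^2|\alpha_i^0|<2\tau$ is thus $O(\tau n)$. Moreover,
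$$s_j(Q^0)\ge|\kappa|\,s_n(\mathbf X)^2\,s_j(\mathrm{diag}(\alpha^0))\qquad(j\le n).$$
Hence $Q^0$ has $n-o_{\mathbb P}(n)$ singular values of size at least $2\tau$.

Mirsky's inequality states that $\sum_j(s_j(\hat Q)-s_j(Q^0))^2\le\|\hat Q-Q^0\|_F^2$. By (14), only $O_{\mathbb P}(\lambda^2d/\tau^2)=o_{\mathbb P}(n)$ singular values move by more than $\tau$. Thus $\mathrm{rank}\,\Pi>k$ with probability tending to one.

**Step 3: equations satisfied by the teacher.** Condition on $U$, $\mathbf X$, $V$ and the rounding. This fixes $\hat Q$ and $Q^0$, while $W-V$ is uniform on a sphere in $N$ of radius at most $r$. Since $Q^0$ vanishes on $N$, the conditional mean of $\|\hat Q(W-V)\|^2$ is at most $(r^2/m)\|\hat Q-Q^0\|_F^2$. Hence
$$\|\Pi(W-\theta)\|\le\tau^{-1}\|\hat Q(W-V)\|+\|V-\theta\|=O_{\mathbb P}(\lambda\sqrt d/\tau).$$
Also $\langle V,W-V\rangle=0$, so (13) gives $\langle\theta,W-\theta\rangle=O_{\mathbb P}(\lambda d)$. Finally, $\|V\|^2/r^2\to\gamma$ in probability.

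The following event $\mathcal E$ therefore has probability tending to one:
$$\mathrm{rank}\,\Pi>k,\qquad\|\Pi(W-\theta)\|\le t/2,\qquad|\langle\theta,W-\theta\rangle|\le t\sqrt d/2,$$
$$\|\theta\|\le2\sqrt{Bd},\qquad\langle\theta,W\rangle\ge\gamma Bd/4.$$
This event is invariant under joint rotations. Thus $\mathbb P(\mathcal E\mid W=w)\to1$ uniformly over all $w$ with $B/2\le\|w\|^2/d\le2B$.

**Step 4: the decoder.** Call $u\in\mathcal C$ *accepted* if
$$\|\Pi(u-\theta)\|\le t\qquad\text{and}\qquad|\langle\theta,u-\theta\rangle|\le t\sqrt d.$$
Let $\hat W$ be the first accepted point, projected onto the ball of radius $\sqrt{2Bd}$. Set $\hat W=0$ if no point is accepted.

Fix $W=w$ with $B/2\le\|w\|^2/d\le2B$ and $\mathrm{dist}(w,\mathcal C)\le\lambda\sqrt d$. Since $\lambda\sqrt d=o(t)$, the point of $\mathcal C$ nearest to $w$ is accepted on $\mathcal E$ for large $d$.

For $u\in\mathcal C$, write $u-w=\mu w+z$ with $z\perp w$. Suppose that $\|z\|\ge\lambda^{1/5}\sqrt d$. If $\mathcal E$ holds and $u$ is accepted, then

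$$\mathrm{rank}\,\Pi>k\qquad\text{and}\qquad\|\Pi(\mu w+z)\|\le2t.\tag{15}$$

The law of $\Pi$ is invariant under conjugation by orthogonal maps that fix $w$. To bound the probability of (15), we may therefore replace $z$ by an independent uniform vector $\tilde z\in w^\perp$ of the same length. When $\mathrm{rank}\,\Pi>k$, the space $\mathrm{range}(\Pi)\cap w^\perp$ contains a $k$-dimensional subspace $F$, and
$$\|\Pi(\mu w+\tilde z)\|\ge\|\mathrm{proj}_F\,\tilde z\|.$$
The projection of a uniform unit vector of $\mathbb R^{d-1}$ onto a fixed $k$-dimensional subspace has length at most $s$ with probability at most $(e\,s^2d/k)^{k/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2). For large $d$, the probability of (15) is therefore at most
$$\big(C\lambda^{4/5}/\tau^2\big)^k\le\lambda^{3k/4}\le\lambda^{9n/16}.$$
A union bound over $\mathcal C$ gives total probability at most $\lambda^{n/16}\to0$.

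With probability tending to one, every accepted point thus has $\|z\|<\lambda^{1/5}\sqrt d$. On $\mathcal E$, the second acceptance condition then gives
$$|\mu|\,\gamma Bd/4\le2t\sqrt d+\|\theta\|\,\|z\|\le C\lambda^{1/5}d.$$
Hence $\|\hat W-W\|\le C\lambda^{1/5}\sqrt d$ with probability tending to one. Since $\|\hat W\|^2\le2Bd$ and $\|W\|^2/d\to B$ in $L^1$, we obtain $\mathrm{Var}\le\mathbb E\|\hat W-W\|^2/d\to0$. The limit of $\mathrm{Res}$ follows from (1) and Theorem 5.1. ∎

### B.3 Proof of Corollary 5.1

By symmetry, $\mathbb EW=0$ and $\mathbb EV=(n/d)\,\mathbb EW=0$. Also $\mathbb E\|V\|^2/d\to\gamma B$. Theorem 5.1 therefore gives
$$\mathrm{Err}_t\to B_g+B,\qquad\mathrm{Err}_s\to B_g+\gamma B.$$
Substituting the two limits of $\mathrm{Res}$ into (★) gives the limits of $\epsilon_2$. In regime (b), the limit exceeds the limiting misfit when $4(B_g+\gamma B)>(1-\gamma)B$. This holds for all $B_g\ge0$ if $\gamma>1/5$. ∎

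## C. Omitted Proofs in Section 6

### C.1 Proof of Corollary 6.1

The logits of the two classifiers are the regression functions of Section 5. The second factor of $\epsilon_1$ is therefore $\sqrt{\mathrm{Res}}$. The first factor is at most one, which settles regime (a).

For regime (b), the projection of $G$ onto $\mathrm{col}(\mathbf X)$ is within $\Delta\sqrt d$ of $V$. It is rotation invariant, and its squared norm has law $B\chi^2_n$. We can thus couple $V$ with a standard Gaussian vector $\mathbf Z$, independent of $X$, so that $\mathbb E\|V-\sqrt{\gamma B}\,\mathbf Z\|^2=o(d)$.

By Theorem 5.1 and the Lipschitz property of $\mathrm{sig}$,
$$\mathbb E\big(g(X)-f_{W'}(X)\big)^2=\mathbb E\Big(g(X)-\mathrm{sig}\big(\sqrt{\gamma B}\,X^\top\mathbf Z\big)\Big)^2+o(1).$$
Given $X$, the logistic term has mean $1/2$. The expectation on the right is therefore at least $\mathbb E\big(\mathrm{sig}(\sqrt{\gamma B}\,\|X\|Z)-\frac12\big)^2$. Since $\|X\|\to1$ in probability and $\mathrm{Res}\to B(1-\gamma)$, the claim follows. ∎
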